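# Stable State Recovery through Prediction of a Single Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

A recording follows a few channels through time, while the state behind it may be an entire field of responses. Delay-embedding theorems show that one generic channel can identify such a state. In infinite dimensions they give no rate relating error in that channel to error in the state. We prove a Lipschitz-stable Takens theorem for smooth, possibly noninvertible dynamics on any separable Banach space. Stable observation by finitely many channels is possible exactly when the linearized dynamics contract all but finitely many directions. One random linear reading per time step then suffices. For a single fixed random sensor, the only obstructions lie on short periodic orbits, and we identify them exactly. For a stable channel, every representation that predicts $m$ successive readings with error $L$ recovers the whole state with error $O(L+\mu^m)$, where $\mu<1$. The resulting logarithmic budget is sharp on a fixed system. The results apply to the two-dimensional Navier–Stokes equations at every viscosity.

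## 1 Introduction

A model trained to predict one channel is scored on a small part of a system. Whether it has learned the rest depends on how far two states can differ while the predicted readings nearly agree.

Zhang et al. (2026) study this question by treating a state as its complete response profile. For an observable family with covering exponent $d$, they find $m$ targets that bound recovery error by a multiple of prediction error plus $O(m^{-1/(2d)})$. Their families carry no dynamics.

When states evolve, the theorem of Takens (1981) suggests that successive readings of one channel could replace many queries. For a diffeomorphism of a compact manifold, his embedding has a Lipschitz inverse. States that are functions, however, evolve on fractal subsets of infinite-dimensional spaces. The delay theorems for that setting establish uniqueness without a quantitative error bound (Robinson, 2005; Kalantarov et al., 2023).

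> *When does predicting one channel, with error, determine the whole state with comparable error?*

The answer has three parts:

1. *Characterization.* Stable observation is possible exactly when the system is dissipative. One random linear reading per step is then enough, and recovery error is linear in prediction error up to an exponentially small residual.
2. *A stable Takens theorem.* Almost every fixed sensor is stable exactly when it passes a test on short periodic orbits. When these orbits are countable, this determines the minimal number of channels.
3. *Sharp budget.* Residual $\varepsilon$ costs $O(\log(1/\varepsilon))$ targets. On a fixed system this order is necessary, so no finite window removes the residual.

The stability constants come from compactness and are not explicit. The results concern what a representation retains, and make no claim about training it.

## 2 State, History, and Sensor

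### 2.1 State, History, and Variation

Following Zhang et al., a state is a bounded function on a query universe, and states are compared by their largest response difference. We add a law of evolution.

**Definition 2.1 (System).** Let $\mathcal U$ be countable, and let $B$ be a closed subspace of the bounded real functions on $\mathcal U$, with the supremum norm. A *system* is a $C^2$ map $T:B\to B$ together with a nonempty compact set $\mathcal F\subset B$ such that $T(\mathcal F)=\mathcal F$.

Every separable Banach space has this form, with a norming sequence of functionals as queries. The map $T$ need not be injective. We write $\mathcal F_\delta$ for the closed $\delta$-neighborhood of $\mathcal F$ and $|\cdot|$ for the maximum norm on $\mathbb R^r$. **A rate $\lambda\in(0,1)$ is fixed throughout.** Persistence, stability and dissipation are all relative to this rate.

**Definition 2.2 (History and Variation).** A *history* is a sequence $x=(x_j)_{j\ge0}$ in $\mathcal F$ with $Tx_{j+1}=x_j$. Thus $x_0$ is the present state and $j$ is the lag. A *variation* along $x$ is a sequence $v$ in $B$ with $DT(x_{j+1})v_{j+1}=v_j$. It is *persistent* if
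$$\|v\|_\lambda:=\sup_{j\ge0}\lambda^j\|v_j\|<\infty .$$

Persistent variations are the perturbations that the dynamics have not erased faster than rate $\lambda$. They must be detected by observation.

### 2.2 Stable Observation

**Definition 2.3 (Stable Sensor).** A *sensor* with $r$ channels is a $C^1$ map $h:B\to\mathbb R^r$. For sequences $u_0,\dots,u_n$ and $w_0,\dots,w_n$, indexed forward in time, define the discrepancies
$$\eta_i=|h(u_i)-h(w_i)|+\|u_i-Tu_{i-1}\|+\|w_i-Tw_{i-1}\| .$$
The sensor is *stable* if there are $\delta>0$, $K\ge1$ and $\mu\in(0,\lambda)$ such that, for every $n\ge1$ and all such sequences in $\mathcal F_\delta$,
$$\|u_n-w_n\|\le K\max\Big\{\mu^n\|u_0-w_0\|,\ \max_{1\le i\le n}\mu^{n-i}\eta_i\Big\}.\tag{1}$$
A *schedule* is a list of scalar sensors $h_0,\dots,h_{p-1}$ used in turn. It is stable if (1) holds with $h_{(i+s)\bmod p}$ in $\eta_i$, for every phase $s$.

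This is a local, exponential form of the detectability notion of Sontag and Wang (1997). Initial uncertainty is forgotten, while measurement error and model error enter linearly. All necessity statements below refer to this robust notion.

**Definition 2.4 (Random Readout and Random Sensor).** Let all variables $\xi$ be independent standard Gaussians. A *random readout* is the linear functional
$$f\mapsto\sum_{q\in\mathcal U}\sigma_q\xi_qf(q),$$
where the weights $\sigma_q>0$ are summable.

Let $\varphi_1,\varphi_2,\dots$ list the functions $\cos\ell$ and $\sin\ell$, where $\ell$ ranges over finite rational combinations of queries. Scale them by positive constants so that $\sum_n\|\varphi_n\|_{C^2}<\infty$. Given any $C^2$ sensor $h_*$, a *random sensor* has channels
$$h^c=h^c_*+\sum_n\xi_{cn}\varphi_n,\qquad 1\le c\le r .$$

The scaling can be arbitrarily small, so a random sensor can be a slight perturbation of any given $C^2$ sensor.

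### 2.3 Prediction and Recovery

**Definition 2.5 (Prediction and Recovery).** An *encoder* is any map $e$ from histories to a set $\mathcal Z$. With the last $m$ readings as targets, its optimal errors are
$$\mathcal L_m^\star(e)=\inf_b\sup_x\max_{0\le j<m}|b_j(e(x))-h(x_j)|,\qquad \mathcal R^\star(e)=\inf_a\sup_x\|a(e(x))-x_0\| .$$
The infima run over all *predictors* $b:\mathcal Z\to(\mathbb R^r)^m$ and all *decoders* $a:\mathcal Z\to\mathcal F$.

An encoder that reads other channels performs masked prediction. An encoder that reads only lags $j\ge m$ performs an $m$-step forecast, and $x_0$ is the state at the end of that forecast.

### 2.4 Dissipative Geometry

**Definition 2.6 (Dissipation).** The system is *dissipative* if there is $k\ge1$ such that, for every $f\in\mathcal F$, the operator $DT^k(f)$ has norm less than $\lambda^k$ on some closed subspace of finite codimension.

A compact operator has arbitrarily small norm on a suitable subspace of this kind. The condition therefore holds at every rate when $DT$ is compact, and in particular in finite dimensions. It also holds when $DT(f)=aI+\text{compact}$ with $|a|<\lambda$, as in a leaky neural field with compact connectivity. It permits chaos and any finite number of unstable directions.

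Dissipative invariant sets have finite dimension (Mañé, 1981; Ladyzhenskaya, 1982). Our proofs rest on the same property for states and persistent variations taken together.

**Lemma 2.7 (Persistent Dimension).** *For a dissipative system, the set*
$$W=\{(x_0,v_0):\ x\text{ is a history},\ v\text{ is a variation along }x,\ \|v\|_\lambda\le1\}$$
*has finite upper box-counting dimension, denoted $D$.*

## 3 Main Results

### 3.1 General Case

Dissipation decides whether stable observation is possible. When it holds, one number per step is enough.

**Theorem 3.1 (Stable Observation).** *For any system, the following are equivalent.*

- *(a) The system is dissipative.*
- *(b) Some sensor is stable.*
- *(c) Some finite set of queries forms a stable sensor.*
- *(d) For all sufficiently large $p$, a schedule of $p$ independent random readouts is almost surely stable.*

*In (d), every integer $p>2D$ works. In (c), the queries can be taken from any subset of $\mathcal U$ that separates the points of $B$.*

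Stability transfers prediction accuracy to recovery for all encoders at once.

**Theorem 3.2 (Prediction–Recovery Bound).** *Let $h$ be stable. For every $m\ge1$ and every encoder,*
$$\boxed{\mathcal R^\star(e)}\le 2K\,\mathcal L_m^\star(e)+K\operatorname{diam}(\mathcal F)\,\mu^m .\tag{2}$$
*Moreover, the record $h(x)=(h(x_j))_{j\ge0}$ is a bi-Lipschitz image of the history:*
$$K^{-1}\|x-y\|_\lambda\le\boxed{\|h(x)-h(y)\|_\lambda}\le\operatorname{Lip}(h|_{\mathcal F})\,\|x-y\|_\lambda .\tag{3}$$
*The same holds for a stable schedule at any fixed phase, with the largest Lipschitz constant of its members in (3).*

By (3), the present state and the next reading are Lipschitz functions of the discounted record. A stable scalar sensor therefore obeys an exact Lipschitz autoregression with exponentially fading memory.

### 3.2 Fixed-Sensor Case

A fixed sensor can fail on a periodic orbit, where it repeats the same few measurements forever. Call a periodic point of $\mathcal F$ *short* if its least period is at most $4D$.

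**Definition 3.3 (Periodic Test).** A sensor *passes the periodic test* if the following hold.

- **(P1)** Distinct short periodic points $z$ have distinct reading sequences $(h(T^iz))_{i\ge0}$.
- **(P2)** Let $z$ be short with least period $p$, and let $v$ be a complex eigenvector of $DT^p(z)$ whose eigenvalue satisfies $|\zeta|\ge\lambda^p$. Then $Dh(T^iz)\,DT^i(z)v\ne0$ for some $0\le i<p$.

At a fixed point, (P2) is the eigenvector test of Hautus (1969) for linear systems. For almost every sensor, nothing else in the nonlinear dynamics can obstruct stability.

**Theorem 3.4 (Stable Takens Theorem).** *Let the system be dissipative. Every stable sensor passes the periodic test. Conversely, for a random sensor with any number of channels, almost surely*
$$h\text{ passes the periodic test}\quad\Longrightarrow\quad h\text{ is stable}.$$
*In particular, if there are no short periodic points, a random scalar sensor almost surely satisfies (1), (2) and (3).*

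The test determines how many channels are needed. Define
$$r_\star=\max\Big(\{1\}\cup\Big\{\Big\lceil\tfrac1p\dim_{\mathbb C}\ker\big(DT^p(z)-\zeta\big)\Big\rceil\Big\}\Big),$$
where $z$ ranges over periodic points of $\mathcal F$, $p$ is the least period of $z$, and $|\zeta|\ge\lambda^p$.

**Theorem 3.5 (Number of Channels).** *Let the system be dissipative, with at most countably many short periodic points. Then $r_\star$ is finite. A random sensor with at least $r_\star$ channels is almost surely stable, and no sensor with fewer channels is stable.*

One channel therefore suffices whenever these eigenvalues are geometrically simple on the short orbits, however large the dimension of $\mathcal F$ may be.

### 3.3 Sharpness on a Fixed System

The classical Takens embedding uses a finite window and leaves no residual. That conclusion fails here. Adapting the transfer residual of Zhang et al., define
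$$\mathcal T_m(h,\kappa)=\sup_e\big[\mathcal R^\star(e)-\kappa\,\mathcal L_m^\star(e)\big].$$

**Theorem 3.6 (Sharp Budget).** *There is a system on a Hilbert space, dissipative at rate $1/2$, for which a random scalar sensor is almost surely stable. For every $C^2$ sensor on this system and every $\kappa>0$, there is $c>0$ with $\mathcal T_m(h,\kappa)\ge c\,4^{-11m}$ for all $m\ge1$. If the sensor is also stable and $\kappa\ge2K$, then*
$$c\,4^{-11m}\le\boxed{\mathcal T_m(h,\kappa)}\le K\operatorname{diam}(\mathcal F)\,2^{-m}.$$

Residual $\varepsilon$ thus requires $\Theta(\log(1/\varepsilon))$ lags on this system. No fixed number of extra channels, and no larger fixed coefficient $\kappa$, changes this order.

### 3.4 From Noisy Records to Recovery

Inequality (1) also applies off the invariant set and under model error.

**Corollary 3.7 (Recovery from Records).** *Let $h$ be stable. Call a sequence $u$ in $\mathcal F_\delta$ $\sigma$-consistent with a record $(y_i)$ if $\|u_i-Tu_{i-1}\|\le\sigma$ and $|h(u_i)-y_i|\le\sigma$ for $1\le i\le n$. If the true sequence $u$ and an estimate $w$ are both $\sigma$-consistent, then*
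$$\|u_n-w_n\|\le K\max\{\mu^n\operatorname{diam}(\mathcal F_\delta),\ 4\sigma\}.$$

This is (1) with $\eta_i\le4\sigma$.

## 4 Application

### 4.1 Sampled Flows

When a flow is sampled quickly, its nonconstant periodic orbits cease to be short. Only equilibria remain in the test.

**Corollary 4.1 (Flows).** *Let $(S_t)_{t\ge0}$ be a semigroup of $C^2$ maps on $B$. Let $\mathcal F$ be nonempty and compact, with $S_t\mathcal F=\mathcal F$ and $DS_t(f)$ compact for $t>0$ and $f\in\mathcal F$. Assume:*

1. *For some $t_0>0$, every point of $\mathcal F$ fixed by an $S_t$ with $0<t\le t_0$ is an equilibrium.*
2. *There are finitely many equilibria $z\in\mathcal F$, and each $DS_t(z)$ is a strongly continuous semigroup, with generator $\Lambda_z$.*

*Fix $\gamma>0$. For all large $n$, the conclusions of Theorem 3.5 hold for $T=S_{1/n}$ and $\lambda=e^{-\gamma/n}$, with*
$$r_\star=\max\big(\{1\}\cup\{\dim_{\mathbb C}\ker(\Lambda_z-s):\ z\text{ an equilibrium},\ \operatorname{Re}s\ge-\gamma\}\big).$$

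### 4.2 Navier–Stokes Equations

Consider the two-dimensional Navier–Stokes equations on the torus, with mean-zero velocity, any viscosity $\nu>0$, and a steady mean-zero $L^2$ force. Let $A$ be the Stokes operator and take $B=D(A^{3/4})$. The solution maps are smooth with compact derivatives, and the global attractor $\mathcal F$ is compact and bounded in $D(A)$ (Henry, 1981; Temam, 1997).

Theorem 3.1 applies without further assumptions. **For every such force, every viscosity and every sampling interval, a sufficiently long random schedule determines the flow stably from one linear reading per sample.**

Assumption 1 of Corollary 4.1 also holds (Appendix E). Assumption 2 holds for an open dense set of forces (Foias and Temam, 1977). For those forces, choose $\gamma$ so small that no equilibrium eigenvalue has real part in $[-\gamma,0)$. Under fast sampling, one fixed random sensor is then stable exactly when every equilibrium eigenvalue with nonnegative real part is geometrically simple.

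## 5 Related Work

**Prediction and state recovery.** The response-profile formulation, the two optimal errors and the transfer residual come from Zhang et al. (2026). The passage from (1) to (2) is their argument on encoder fibers. Without dynamics, choosing targets is related to subset embeddings in $\ell_\infty$, where graphs of high girth give lower bounds (White and Zhang, 2026). Our logarithmic budget uses dynamics and does not conflict with these static bounds.

**Delay embeddings.** Takens (1981) and Aeyels (1981) treat finite-dimensional manifolds. Sauer et al. (1991) treat fractal subsets of Euclidean space. We use their method of comparing the rank of a perturbation with a box dimension. Barański et al. (2020) prove an almost-everywhere version.

The closest infinite-dimensional results are the injectivity theorem of Robinson (2005) and the work of Kalantarov et al. (2023). The latter shows that the number of generic determining functionals is governed by the equilibria, and that one typically suffices. Neither gives a convergence rate or a noise bound. Theorem 3.4 supplies both and identifies the extra condition, (P2), that they require.

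**Stable embeddings.** Quantitative delay theorems are known for linear systems (Yap and Rozell, 2011; Ng and Kutz, 2026), and for manifolds under a stable-rank hypothesis (Eftekhari et al., 2018). Static linear measurements of finite-dimensional sets have Hölder inverses (Hunt and Kaloshin, 1999; Margaris and Robinson, 2019). Lipschitz inverses can fail even for parabolic attractors (Eden et al., 2013). Inequality (3) avoids that obstruction by embedding discounted histories.

**Finite measurements.** For analytic models with $d$ parameters, $2d+1$ random experiments suffice for identification (Sontag, 2002; Alberti et al., 2026). Our setting assumes neither analyticity nor a parametrization.

**Data assimilation.** Determining modes (Foias and Prodi, 1967) and nudging (Azouani et al., 2014) use a number of simultaneous measurements that grows as viscosity decreases. Nudging comes with explicit constants and a practical algorithm, which we do not provide. Our compactness step follows the principle that the absence of bounded solutions implies uniform exponential estimates (Sacker and Sell, 1974).

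## 6 Conclusion

A smooth system can be observed stably exactly when it is dissipative, and one scheduled reading per step then suffices. A fixed random channel also suffices unless a short periodic orbit obstructs it. Predicting a stable channel forces any representation to retain the whole state, with error linear in the prediction error and a residual that decays exponentially in the number of targets. Explicit bounds on the amplification constant $K$ remain open.

---

# Appendix

Appendix A bounds the dimension of persistent variations. Appendix B reduces stability to two uniqueness properties, and Appendix C verifies them for random observations. Sharpness and flows follow.

We use two elementary facts about a $C^1$ map $g$ on $B$. By compactness of $\mathcal F$, it is bounded and Lipschitz on some $\mathcal F_\delta$. Also, as $u,w\to f$,
$$g(u)-g(w)=Dg(f)(u-w)+o(\|u-w\|),\tag{4}$$
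uniformly in $f\in\mathcal F$.

## A Dissipative Geometry

**Lemma A.1 (Squeezing).** *For a dissipative system there are $\theta\in(0,\lambda^k)$ and a bounded linear map $\Pi$ from $B$ to some $\mathbb R^N$ such that, for $f,g\in\mathcal F$ and $v\in B$,*
$$\|DT^k(f)v\|\le\theta\|v\|+|\Pi v|,\qquad \|T^kf-T^kg\|\le\theta\|f-g\|+|\Pi(f-g)| .$$

*Proof. Linear estimate.* Suppose $DT^k(f)$ has norm $\theta_f<\lambda^k$ on a closed subspace $E_f$ of finite codimension. Then
$$\|DT^k(f)v\|\le\theta_f\|v\|+(\theta_f+\|DT^k(f)\|)\operatorname{dist}(v,E_f).$$
The last term is at most $|\Pi_fv|$ for a suitable finite-rank map with kernel $E_f$. After slightly increasing $\theta_f$, the estimate holds near $f$. Take a finite subcover of $\mathcal F$ and concatenate the maps $\Pi_f$.

*Nonlinear estimate.* Increase $\theta$ slightly again. By (4), the second inequality holds when $\|f-g\|\le\delta$, for some $\delta>0$. The differences with $\|f-g\|\ge\delta$ form a compact set. Hence there are finitely many queries such that each of these differences exceeds $\delta/2$ in magnitude at one of them. Append these queries to $\Pi$, multiplied by $2\operatorname{diam}(\mathcal F)/\delta$. ∎

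**Proof of Lemma 2.7.** *An invariant set for the tangent map.* Put
$$G(f,v)=\big(T^kf,\ \lambda^{-k}DT^k(f)v\big).$$
If $\|v\|_\lambda\le1$, the variation $(\lambda^kv_{j+k})_j$ along $(x_{j+k})_j$ also has norm at most one. Since $G(x_k,\lambda^kv_k)=(x_0,v_0)$, we have $W\subset G(W)$.

*Squeezing on $W$.* Let $M$ be a Lipschitz constant of $DT^k$ on $\mathcal F$, and put $\vartheta=\theta\lambda^{-k}\in(\theta,1)$. Choose $R>0$ with $R\theta+M\lambda^{-k}\le R\vartheta$, and use the norm $R\|f\|+\|v\|$ on pairs. For $z=(f,v)$ and $z'=(g,w)$ in $W$, Lemma A.1 and $\|w\|\le1$ give
$$\|Gz-Gz'\|\le\vartheta\|z-z'\|+\underbrace{R|\Pi(f-g)|+\lambda^{-k}|\Pi(v-w)|}_{\pi(z-z')}.$$

*Refining a cover.* The seminorm $\pi$ is bounded and factors through $\mathbb R^{2N}$. So there is $N_0$, independent of $\rho$, such that every subset of $W$ of diameter at most $\rho$ splits into at most $N_0$ parts of $\pi$-diameter at most $(1-\vartheta)\rho/2$. Their images under $G$ have diameter at most $(1+\vartheta)\rho/2$.

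Intersect the images with $W$ and iterate, using $W\subset G(W)$. This covers the bounded set $W$ by $N_0^n$ sets of diameter at most $((1+\vartheta)/2)^n\operatorname{diam}W$. Therefore
$$D\le\frac{\log N_0}{\log(2/(1+\vartheta))}.\qquad∎$$

**Lemma A.2 (Finite Segments).** *For a dissipative system and every $J\ge0$:*

1. *The segments $(x_j,y_j)_{j\le J}$ of pairs of histories form a set of upper box dimension at most $2D$.*
2. *The segments $(x_j,v_j)_{j\le J}$ with $\|v\|_\lambda\le1$ form a set of upper box dimension at most $D$.*
3. *The persistent variations along any one history form a vector space of dimension at most $D$.*

*Proof.* Since $\mathcal F\times\{0\}\subset W$, the set $\mathcal F\times\mathcal F$ has dimension at most $2D$. A segment in (1) is a Lipschitz function of $(x_J,y_J)$. A segment in (2) is a Lipschitz function of $(x_J,\lambda^Jv_J)\in W$.

For (3), any $n$ linearly independent persistent variations have independent segments when $J$ is large. The set in (2) then contains an $n$-dimensional ball, so $n\le D$. ∎

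These bounds do not depend on $J$. Longer records therefore impose more conditions on a set whose dimension stays bounded.

## B Stability, Prediction, and Recovery

For a finite or countable family of scalar $C^1$ functions $h^c$, consider two properties.

- **(S)** If two histories satisfy $h^c(x_j)=h^c(y_j)$ for all $c,j$, then $x=y$.
- **(I)** If a persistent variation satisfies $Dh^c(x_j)v_j=0$ for all $c,j$, then $v=0$.

A variation satisfying the equations in (I) is called *invisible*.

**Lemma B.1 (Necessity).** *If a sensor or schedule is stable, the system is dissipative. The channels of a stable sensor satisfy (S) and (I).*

*Proof.* Apply (1) to $u_i=T^if$ and $w_i=T^i(f+tv)$, divide by $t>0$, and let $t\to0$. This gives
$$\|DT^n(f)v\|\le K\max\Big\{\mu^n\|v\|,\ \max_{1\le i\le n}\mu^{n-i}|Dh(T^if)DT^i(f)v|\Big\},\tag{5}$$
and likewise for a schedule. The second term vanishes on a closed subspace of finite codimension. Choosing $n$ with $K\mu^n<\lambda^n$ proves dissipation.

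For histories with equal readings, (1) gives $\|x_j-y_j\|\le K\mu^n\operatorname{diam}\mathcal F$. For an invisible persistent variation, (5) gives $\|v_j\|\le K(\mu/\lambda)^n\lambda^{-j}\|v\|_\lambda$. Let $n\to\infty$ in both. ∎

**Lemma B.2 (Uniqueness Implies Stability).** *Let the system be dissipative, and let $h^1,h^2,\dots$ satisfy (S) and (I). Then $(h^1,\dots,h^N)$ is stable for some $N$. In particular, any sensor whose channels satisfy (S) and (I) is stable.*

*Proof. An estimate on one window.* We claim that for some $N$, with $h=(h^1,\dots,h^N)$, all sequences $u_0,\dots,u_N$ and $w_0,\dots,w_N$ in $\mathcal F_{1/N}$ satisfy
$$\|u_N-w_N\|\le\max\Big\{\tfrac12\Delta,\ N\max_{1\le i\le N}\eta_i\Big\},\qquad \Delta=\max_{0\le i\le N}\lambda^{N-i}\|u_i-w_i\| .\tag{6}$$

Suppose this fails for every $N$. Choose a counterexample for each $N$, and index it by lag: $x_j^N=u_{N-j}$ and $y^N_j=w_{N-j}$. Then
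$$0<\Delta_N\le\operatorname{diam}\mathcal F+2,\qquad \|x^N_0-y^N_0\|>\Delta_N/2,\qquad \eta_i<\Delta_N/N .$$

*The limiting histories coincide.* By compactness and a diagonal argument, pass to a subsequence with $x_j^N\to x_j\in\mathcal F$ and $y_j^N\to y_j\in\mathcal F$ for every $j$. The discrepancies tend to zero, so $x$ and $y$ are histories with equal readings in every channel. By (S), $x=y$.

*The normalized differences converge.* Put $v_j^N=(x_j^N-y_j^N)/\Delta_N$, so that $\|v^N_j\|\le\lambda^{-j}$. From (4) and $\eta_i/\Delta_N<1/N$, for each fixed $j$ and $c$,
$$v_j^N-DT(x_{j+1})v_{j+1}^N\to0,\qquad Dh^c(x_j)v_j^N\to0 .\tag{7}$$
Pass to a further subsequence on which $\Pi v_j^N$ converges for every $j$. Define
$$c_j=\limsup_{N,N'\to\infty}\|v_j^N-v_j^{N'}\|\le2\lambda^{-j}.$$
Applying (7) $k$ times and then Lemma A.1 gives $c_j\le\theta c_{j+k}$. Hence $c_j\le2\lambda^{-j}(\theta\lambda^{-k})^n$ for every $n$, so $c_j=0$.

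Each $v_j^N$ therefore converges in norm. By (7), the limit is an invisible variation with $\|v\|_\lambda\le1$ and $\|v_0\|\ge1/2$. This contradicts (I) and proves (6).

*Iteration.* Fix this $N$ and define $\mu<\lambda$ by $(\lambda/\mu)^N=3/2$. Choose $\delta\le1/N$ such that $T$ is Lipschitz on $\mathcal F_\delta$. For sequences in $\mathcal F_\delta$ with indices $0,\dots,n$, put
$$a_i=\mu^{-i}\|u_i-w_i\|,\qquad \bar a=\max_{0\le i\le n}a_i,\qquad \bar\eta=\max_{1\le i\le n}\mu^{-i}\eta_i .$$
For $i\ge N$, applying (6) to the window ending at $i$ gives
$$a_i\le\max\{\tfrac34\bar a,\ N\mu^{-N}\bar\eta\}.$$
For $i<N$, iterate the inequality $\|u_i-w_i\|\le\operatorname{Lip}(T|_{\mathcal F_\delta})\|u_{i-1}-w_{i-1}\|+\eta_i$. It gives $a_i\le K_1\max\{a_0,\bar\eta\}$, with $K_1\ge1$ independent of $n$ and of the sequences.

Together these bounds imply $\bar a\le K\max\{a_0,\bar\eta\}$, where $K=\max\{K_1,N\mu^{-N}\}$. Multiplying by $\mu^n$ gives (1).

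For the last assertion, pad the finite family with zero functions. Adding channels preserves stability. ∎

**Proof of Theorem 3.2.** *Recovery.* If $e(x)=e(y)$, every predictor gives both histories the same output. Hence $|h(x_j)-h(y_j)|\le2\mathcal L_m^\star(e)$ for $j<m$. Apply (1) to $u_i=x_{m-i}$ and $w_i=y_{m-i}$. It bounds $\|x_0-y_0\|$ by the right side of (2). Decoding each learned state to the present state of one history in its fiber proves (2).

*Histories.* Apply (1) to the segment from lag $j+n$ to lag $j$, and let $n\to\infty$:
$$\|x_j-y_j\|\le K\sup_{i\ge j}\mu^{i-j}|h(x_i)-h(y_i)| .$$
Multiplying by $\lambda^j$ and using $\mu<\lambda$ gives the lower bound in (3). The upper bound is immediate. The same argument applies to schedules. ∎

## C Random Observations

### C.1 Avoiding a Set of Small Dimension

**Lemma C.1 (Avoidance).** *Let $Z$ be a metric space of upper box dimension less than $N$. Let $G_0,G_1,\ldots:Z\to\mathbb R^N$ have summable supremum norms and summable Lipschitz constants. Almost surely, $G_0+\sum_{n\ge1}\xi_nG_n$ has no zero $z$ at which the vectors $G_n(z)$, $n\ge1$, span $\mathbb R^N$.*

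*Proof.* For a set $I$ of $N$ positive indices, let $M_I(z)$ be the matrix with columns $G_n(z)$, $n\in I$. For an integer $t$, let $Z_{I,t}$ be the set where this matrix is invertible and $\|M_I(z)^{-1}\|\le t$. These countably many sets cover the points in question.

Fix $I,t$ and condition on the coefficients outside $I$. A zero $z\in Z_{I,t}$ requires
$$\xi_I=-M_I(z)^{-1}\Big(G_0(z)+\sum_{n\ge1,\ n\notin I}\xi_nG_n(z)\Big).$$
The right side is almost surely Lipschitz on $Z_{I,t}$. The closure of its image has box dimension less than $N$, and so has Lebesgue measure zero. Since $\xi_I$ has a density, it almost surely avoids this closure. The event is measurable because distance to the image can be computed on a countable dense subset of $Z_{I,t}$. ∎

We will repeatedly use the following consequence of determinism. If $x_{j_0}\ne y_{j_0}$, then $x_j\ne y_j$ for all $j\ge j_0$. Likewise, if $v_{j_0}\ne0$, then $v_j\ne0$ for all $j\ge j_0$.

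### C.2 General Case

**Proof of Theorem 3.1.** Lemma B.1 gives (b)⇒(a) and (d)⇒(a), and (c)⇒(b) is immediate. Any family of queries separating $B$ satisfies (S) and (I), so Lemma B.2 gives (a)⇒(c). It remains to prove (a)⇒(d).

*Random readouts give uniqueness.* Fix $p>2D$, readouts $\ell_0,\dots,\ell_{p-1}$, a phase $s$ and a lag $j_0$. On segments of pairs of histories, consider
$$\big(\ell_{(s-j)\bmod p}(x_j-y_j)\big)_{j_0\le j<j_0+p}\in\mathbb R^p .$$
Its coordinates use distinct independent readouts. If $x_{j_0}\ne y_{j_0}$, every difference appearing here is nonzero, so the coefficient vectors span $\mathbb R^p$. By Lemmas A.2 and C.1, almost surely this map vanishes at no such pair.

The same argument applies with $v_j$ in place of $x_j-y_j$, after normalizing $\|v\|_\lambda\le1$. Intersect these events over all $s$ and $j_0$.

*Add a clock.* On $B\times\mathbb R$, define $\widetilde T(f,s)=(Tf,\chi(s))$. Here $\chi$ is smooth and equals $(i+1)\bmod p$ near each $i\in\{0,\dots,p-1\}$. With invariant set $\mathcal F\times\{0,\dots,p-1\}$, this is a dissipative system. Its variations have zero clock component.

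Take a smooth sensor equal to $(\ell_i(f),s)$ for $s$ near $i$. Histories with equal readings have equal clocks, so the preceding step gives (S) and (I). Lemma B.2 makes this sensor stable. Restricting (1) to two sequences with the same exact clock proves stability of the schedule. ∎

### C.3 Fixed-Sensor Case

**Lemma C.2 (Independent Values and Derivatives).** *Let $z_1,\dots,z_N\in B$ be distinct, with $c_i\in\mathbb R$ and $v_i\in B$. If*
$$\sum_i\big[c_i\varphi_n(z_i)+D\varphi_n(z_i)v_i\big]=0\quad\text{for every }n,$$
*then all $c_i$ and $v_i$ vanish.*

*Proof.* Combining sines and cosines gives
$$\sum_i\big(c_i+\mathrm i\,\ell(v_i)\big)e^{\mathrm i\ell(z_i)}=0$$
for every finite rational combination $\ell$ of queries. By continuity, this holds for real combinations. Choose $\ell$ so that the values $\ell(z_i)$ are distinct and $\ell(v_i)\ne0$ whenever $v_i\ne0$. Replace $\ell$ by $t\ell$. The functions $e^{\mathrm i\omega t}$ and $te^{\mathrm i\omega t}$, over distinct frequencies $\omega$, are linearly independent. Thus $c_i=0$ and $\ell(v_i)=0$ for every $i$. ∎

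**Lemma C.3 (Only Short Cycles Remain).** *For a dissipative system and a random sensor, the following hold almost surely. Two distinct histories with equal readings both lie on short cycles. A history carrying a nonzero invisible persistent variation lies on a short cycle.*

*Proof.* We use only the first channel.

*Finite tails.* Suppose a tail of a history takes at most $p$ values. One value occurs at infinitely many lags, so it is periodic and every entry of the history is an iterate of it. The history therefore lies on one cycle. The tail visits this entire cycle, whose length is consequently at most $p$.

*Pairs.* Put $N=\lfloor2D\rfloor+1$. For each set of $N$ lags, apply Lemmas A.2 and C.1 to the differences $h^1(x_j)-h^1(y_j)$ at those lags. Almost surely, whenever two histories have equal readings, the functionals
$$\varphi\mapsto\varphi(x_j)-\varphi(y_j),\qquad j\ge0,$$
on $\operatorname{span}\{\varphi_n\}$ span a space of dimension at most $N-1$.

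Suppose $x_{j_0}\ne y_{j_0}$. Among the functionals with $j\ge j_0$, choose a basis of their span. It involves at most $2(N-1)\le4D$ points. Evaluations at distinct points are independent by Lemma C.2, and $x_j\ne y_j$ for $j\ge j_0$. Hence every $x_j$ and $y_j$ with $j\ge j_0$ is one of these points. Both histories lie on short cycles.

*Variations.* Put $N=\lfloor D\rfloor+1$. For each set of $N$ lags, apply Lemmas A.2 and C.1 to the values $Dh^1(x_j)v_j$, with $\|v\|_\lambda\le1$. The required Lipschitz bounds follow from the $C^2$ bounds in Definition 2.4. By Lemma C.2, the spanning condition holds whenever the selected $x_j$ are distinct and the selected $v_j$ are nonzero.

Almost surely, then, an invisible persistent variation with $v_{j_0}\ne0$ forces the tail $(x_j)_{j\ge j_0}$ to take at most $D$ values. ∎

**Lemma C.4 (Variations on a Cycle).** *In a dissipative system, let $x$ be the periodic history through a point $z=x_0$ of least period $p$. It carries a nonzero invisible persistent variation if and only if the eigenvector condition in (P2) fails at $z$. Moreover, the eigenspaces of $DT^p(z)$ with $|\zeta|\ge\lambda^p$ have total complex dimension at most $D$.*

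*Proof. From an eigenvector to a variation.* If $DT^p(z)w=\zeta w$ and $|\zeta|\ge\lambda^p$, define
$$v_{np-i}=\zeta^{-n}DT^i(z)w\qquad(0\le i<p,\ np-i\ge0).$$
This is a complex persistent variation with $v_0=w$. Lemma A.2(3) therefore gives the dimension bound. If $w$ violates (P2), the real or imaginary part of $v$ is nonzero and invisible.

*From a variation to an eigenvector.* The invisible persistent variations along $x$ form a finite-dimensional space, by Lemma A.2(3). The shift $(v_j)_j\mapsto(v_{j+p})_j$ maps this space injectively into itself. If the space is nonzero, its complexification contains $v\ne0$ with $v_{j+p}=\zeta^{-1}v_j$ for some $\zeta\ne0$.

We have $v_0\ne0$, since otherwise every $v_{np}$, and hence every $v_j$, would vanish. Also $DT^p(z)v_0=\zeta v_0$, and persistence gives $|\zeta|\ge\lambda^p$. Finally,
$$Dh(T^iz)DT^i(z)v_0=\zeta\,Dh(x_{p-i})v_{p-i}=0\qquad(0\le i<p).$$
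Thus $v_0$ violates (P2). ∎

**Proof of Theorem 3.4.** A history on a cycle is determined by its present state. Two such histories have a common period, so their past readings agree exactly when their forward readings agree. Hence (P1) is (S) restricted to short cycles. By Lemma C.4, (P2) is (I) restricted to short cycles.

Lemma B.1 now shows that every stable sensor passes the test. On the almost-sure event of Lemma C.3, passing the test implies (S) and (I) in full. Lemma B.2 then gives stability. ∎

**Proof of Theorem 3.5.** Lemma C.4 shows that $r_\star$ is finite.

*Too few channels.* If $r<r_\star$, some relevant eigenspace has dimension greater than $rp$. The $rp$ scalar functionals in (P2) have a common nonzero kernel vector in it. Lemmas C.4 and B.1 exclude stability.

*Enough channels.* Let $r\ge r_\star$. For $z\ne z'$, Lemma C.2 shows that $h^1(z)-h^1(z')$ is a nondegenerate Gaussian. By countability, (P1) holds almost surely.

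Fix a short periodic point $z$ and a relevant eigenspace $E$, so that $\dim_{\mathbb C}E\le rp$. Let $E_{\mathbb R}$ be the real span of its real and imaginary parts. The map $DT^p(z)$ is injective on $E_{\mathbb R}$, and therefore so is $DT^i(z)$ for $i<p$.

The points $T^iz$, $0\le i<p$, are distinct. By Lemma C.2, the $rp$ functionals
$$Dh^c(T^iz)DT^i(z)\big|_{E_{\mathbb R}}$$
have a joint density on $(E_{\mathbb R}^*)^{rp}$. Complexified real functionals separate the points of $E$, so some tuple of $rp$ of them is jointly injective on $E$. The tuples that are not injective lie in the zero set of a nonzero polynomial, namely a suitable minor. They have probability zero.

There are only countably many relevant eigenspaces, so (P2) holds almost surely. Apply Theorem 3.4. ∎

## D Budget Sharpness

**Proof of Theorem 3.6.** *Construct the system.* Let $B=\mathbb R\oplus\ell_2$, and let $(e_i)$ be the standard basis of $\ell_2$. Choose a smooth $\alpha:\mathbb R\to\mathbb R$ with
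$$\alpha=0\ \text{ on }(-\infty,\tfrac12],\qquad 0\le\alpha(s)<s\ \text{ on }(0,1),\qquad\alpha(1)=1 .$$
Choose a smooth bump $\beta$ supported in $[-1,1]$ with $\beta(0)=1$, and set
$$g(s)=\sum_{i\ge3}i^{-5}\beta\big(4i^2(s-1/i)\big)e_i,\qquad T(s,w)=\big(\alpha(s),\ w/4+g(s)\big).$$
The bumps have disjoint supports inside $(0,1/2)$. On the $i$th support, $g$, $g'$ and $g''$ are $O(i^{-5})$, $O(i^{-3})$ and $O(i^{-1})$. Thus $g$ is $C^2$, with $g(0)=g'(0)=0$. The set
$$\mathcal F=\big([0,1]\times\{0\}\big)\cup\{(0,4^{-j}g(s)):\ j\ge0,\ 0\le s\le\tfrac12\}$$
is compact and satisfies $T(\mathcal F)=\mathcal F$.

*Upper bound.* On $\{0\}\oplus\ell_2$, the derivative has norm $1/4$, so the system is dissipative at rate $1/2$. Its only periodic points are $(0,0)$ and $(1,0)$. At each, the derivative is $\operatorname{diag}(\alpha'(s),\tfrac14I)$. Hence $r_\star=1$, and Theorems 3.5 and 3.2 give the stability claim and the upper bound.

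*A weakly observed direction.* Let $h$ be any $C^2$ sensor. The sequence $|Dh(0)e_i|$ is square summable. By Taylor's theorem, there is $M>0$ such that, for every sufficiently large $N$, some $i\in[N,2N)$ satisfies
$$|h(0,te_i)-h(0,0)|\le M\,i^{-5}N^{-1/2}\qquad(0\le t\le i^{-5}).$$
Choose such an $N$ with $(\kappa M4^m)^2\le N\le c_1 16^m$, where $c_1$ does not depend on $m$.

*Merge two histories.* Since $T(\mathcal F)=\mathcal F$, there is a history $x$ with $x_m=(1/i,0)$. For $j<m$ it satisfies
$$x_j=\big(0,\ 4^{-(m-1-j)}i^{-5}e_i\big).$$
Let $e$ merge $x$ with the constant zero history and distinguish all other histories. Then
$$\mathcal R^\star(e)\ge\tfrac12\|x_0\|=2\cdot4^{-m}i^{-5},\qquad \kappa\,\mathcal L^\star_m(e)\le\kappa Mi^{-5}N^{-1/2}\le4^{-m}i^{-5}.$$
Therefore
$$\mathcal T_m(h,\kappa)\ge4^{-m}(2N)^{-5}\ge(2c_1)^{-5}\,4^{-11m}.\qquad∎$$

## E Sampled Flows

**Proof of Corollary 4.1.** *The dimension is uniform.* Let $W_n$ and $D_n$ correspond to $T=S_{1/n}$ and $\lambda=e^{-\gamma/n}$. Keeping every $n$th entry of a history and its variation shows that $W_n\subset W_1$. Thus $D_n\le D_1$.

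Once $4D_1/n\le t_0$, every short periodic point is an equilibrium, so Theorem 3.5 applies. By Lemma C.4, periodic points that are not short contribute at most one to the maximum defining $r_\star$.

*Identify the eigenspaces.* We use two standard facts (Engel and Nagel, 2000, Sections IV.3 and V.3). The generator of a strongly continuous semigroup that is compact for $t>0$ has finitely many eigenvalues in each right half-plane. For $\zeta\ne0$, the space $\ker(e^{t\Lambda}-\zeta)$ is the closed span of the spaces $\ker(\Lambda-s)$ with $e^{ts}=\zeta$.

For large $n$, the map $s\mapsto e^{s/n}$ is injective on the finitely many equilibrium eigenvalues with $\operatorname{Re}s\ge-\gamma$. The relevant eigenspaces of $DS_{1/n}(z)$ and $\Lambda_z$ then coincide. ∎

**Periods for Navier–Stokes.** Lower bounds on periods are known (Robinson and Vidal-López, 2006). We include a short argument. Since the attractor is bounded in $D(A)$, the difference $w$ of two solutions on it satisfies
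$$\|w'+\nu Aw\|_{L^2}\le c\,\|A^{1/2}w\|_{L^2}$$
with a uniform constant $c$.

Take a nonconstant solution of period $t$, and let $w\ne0$ be its difference with a time translate. Then $w$ has time average zero, so its temporal frequencies satisfy $|\omega|\ge2\pi/t$. By the spectral theorem,
$$\|A^{1/2}(\mathrm i\omega+\nu A)^{-1}\|^2\le\frac1{2\nu|\omega|}\le\frac{t}{4\pi\nu}.$$
Parseval's identity in time gives $1\le c^2t/(4\pi\nu)$. Assumption 1 of Corollary 4.1 therefore holds with any $t_0\in(0,4\pi\nu/c^2)$.
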